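# The Modified Deep Ritz Method with Neural Networks: Exact Minimax Rates and a Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately a neural network can solve the static Schrödinger equation on the $d$-dimensional cube from $n$ noisy samples of the right-hand side. For solutions in $H^s$, Lu, Chen, Lu, Ying and Blanchet proved the lower bound $n^{-\frac{2s-2}{d+2s-4}}$ for the squared $H^1$ error. For their modified Deep Ritz method with sparse networks they obtained the slower rate $n^{-\frac{2s-2}{d+2s-2}}\log n$, and left the gap open. We close it with the same loss and the same architecture. If the networks have bounded Laplacians, the method attains the minimax rate up to a constant for all $s>2$ and all $d$. This rate is $n^{-\frac{2s-2}{d+2s-4}}$ for $d\ge3$, $n^{-1}\log n$ for $d=2$, and $n^{-1}$ for $d=1$. If only the gradients are bounded, as in the original method, it attains the minimax rate if and only if $s\ge d/2+1$. Below this threshold its exact exponent is $\frac{d}{d-1}\cdot\frac{2s-2}{d+2s-2}$. We also remove the logarithm from the rate of physics-informed neural networks. The results extend to classes $W^{s,p}$ with $p<2$, including classes on which every linear estimator is polynomially slower.

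## 1 Introduction

Neural network solvers for partial differential equations (PDEs) replace a mesh by a parametrized trial function, and integrals by averages over random points. The Deep Ritz Method (DRM) [6] minimizes a sampled energy. A Physics-Informed Neural Network (PINN) [15] minimizes a sampled squared residual. When the right-hand side is known only through noisy measurements, both are statistical estimators and can be compared with the best possible estimator.

Lu, Chen, Lu, Ying and Blanchet [12] made this comparison for the Schrödinger equation on a cube. They showed that PINN is optimal in $H^2$ up to a logarithm. They also introduced a modified Deep Ritz method (MDRM), which evaluates the gradient term on a larger, unlabelled sample. With a Fourier basis, their MDRM bound has the exponent of their $H^1$ lower bound. With sparse networks it is larger by a power of $n$. They hypothesized that this loss is real for sparse networks, and conjectured that some other measure of network complexity would make MDRM optimal. This leaves the following question.

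> *Can a neural network that minimizes the sampled Ritz energy reach the statistical limit, and under what conditions?*

We show that it can, and that sparsity is already an adequate complexity measure. Over networks with $S$ nonzero parameters, the noise costs MDRM only $(S\log n)^{1-2/d}/n$ when $d\ge3$, in place of $(S\log n)/n$. The one obstruction is that a network can lower the sampled energy by placing narrow spikes at the data points. A bound on the Laplacian makes such spikes harmless. A bound on the gradient does so exactly when $s\ge d/2+1$.

### 1.1 Related Works

**Guarantees for Neural PDE Solvers.** The closest work is [12], whose losses and networks we adopt. Other error analyses of DRM include [4], the localized bounds of [18], and [9], which also treats optimization. Statistical optimality of gradient descent in kernel spaces is studied in [11]. Zhao and Lu [20] prove contraction rates for Bayesian PINNs on Hölder classes that are optimal up to a logarithm. They also note that the spline argument of [12] covers only $s\le4$. We know of no earlier minimax $H^1$ bound for MDRM over the sparse network class.

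**Localization in the Energy Norm.** The factor $M^{1-2/d}$ for $M$-dimensional Fourier or wavelet spaces appears in [12] and in the optimal transport work of Hütter and Rigollet [8]. Divol, Niles-Weed and Pooladian [2] obtain the corresponding gain, up to logarithms, for general classes of transport potentials with controlled Hessians. They use the smallness of $H^1$ balls in $L^2$. Lemma 4.6(a) rests on the same principle, implemented with the heat semigroup so that no logarithm is lost. Classes with only a gradient bound need a further argument and have a different answer.

**Rates Without Logarithms.** Yarotsky [19] saved a logarithm in the approximation of univariate Lipschitz functions by reusing a small stock of subnetworks. Ou and Bölcskei [14] and Nagler [13] removed the logarithms from ReLU regression rates on Lipschitz and Hölder classes. Our approximation theorem combines Yarotsky's idea with the adaptive partitions of Birman and Solomyak [1]. Here the approximation must also hold for derivatives, satisfy the boundary condition exactly, and keep the Laplacian bounded.

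### 1.2 Contribution

- MDRM over sparse networks with bounded Laplacians is minimax optimal up to a constant (Theorem 4.8). The bound allows noise, whereas the Ritz upper bounds of [12] assume exact values of the right-hand side. For $d\le2$ we also strengthen the lower bound of [12] to the true rate (Theorem 3.1).
- Under the gradient constraint used in [12], we determine the exact exponent of MDRM for all $s>2$ (Theorems 5.1 and 5.2). It is always better than the exponent hypothesized there to be tight.
- PINN is minimax optimal in $H^2$ with no logarithmic factor, for any bounded nonnegative potential (Theorem 4.8).
- The same rates hold on $W^{s,p}$ with $p<2$, where linear estimators can lose a power of $n$ (Proposition 3.2).

| Method and constraint | Network bound in [12] | This paper | Minimax rate |
|---|---|---|---|
| MDRM, bounded Laplacian | $n^{-\frac{2s-2}{d+2s-2}}\log n$ | $n^{-\frac{2s-2}{d+2s-4}}$ | $n^{-\frac{2s-2}{d+2s-4}}$ |
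| MDRM, bounded gradient, $s\ge\frac d2+1$ | $n^{-\frac{2s-2}{d+2s-2}}\log n$ | $n^{-\frac{2s-2}{d+2s-4}}$ | $n^{-\frac{2s-2}{d+2s-4}}$ |
| MDRM, bounded gradient, $s<\frac d2+1$ | $n^{-\frac{2s-2}{d+2s-2}}\log n$ | $n^{-\frac d{d-1}\cdot\frac{2s-2}{d+2s-2}}$ (sharp exponent) | $n^{-\frac{2s-2}{d+2s-4}}$ |
| PINN | $n^{-\frac{2s-4}{d+2s-4}}\log n$ | $n^{-\frac{2s-4}{d+2s-4}}$ | $n^{-\frac{2s-4}{d+2s-4}}$ |

*Table 1. Squared errors for $d\ge3$ and $s>2$, in $H^1$ for MDRM and in $H^2$ for PINN.*

## 2 Set-up

Let $\Omega=(0,1)^d$, and let $V$ be a known measurable potential with $0\le V\le V_{\max}$. We consider
$$
\mathcal Lu^*:=-\Delta u^*+Vu^*=f\ \text{ in }\Omega,\qquad u^*=0\ \text{ on }\partial\Omega .
$$
Fix real numbers $s>2$, $1\le p\le2$ and $R>0$. The solution lies in
$$
\mathcal U=\{u\in H^1_0(\Omega):\ \|u\|_{W^{s,p}}\le R,\ \|\Delta u\|_\infty\le R\}.
$$
For noninteger $s$, $W^{s,p}$ is the Sobolev–Slobodeckij space. Its top-order seminorm is written $|\cdot|_{W^{s,p}}$. The bound on $\Delta u$ corresponds to the assumption of [12] that $f$ and $u^*$ are bounded. For upper bounds in $H^r$, $r\in\{1,2\}$, we assume
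$$
s-r>d\,(1/p-1/2).\tag{C$_r$}
$$
This is automatic in the case $p=2$ treated in [12].

We observe $Y_i=f(X_i)+\xi_i$ for $i\le n$. The $X_i$ are i.i.d. uniform on $\Omega$. The $\xi_i$ are i.i.d., independent of the $X_i$, and satisfy $\mathbb Ee^{y\xi}\le e^{\sigma^2y^2/2}$ for all real $y$. This covers centred bounded noise and Gaussian noise. MDRM also uses an independent uniform sample $X_1',\dots,X_N'$, at which $f$ is not evaluated. The two empirical means are $P_n$ and $P_N'$, and $P$ is the expectation over one observation.

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$. For a cube $Q$, $h_Q$ is its side, $aQ$ is its concentric dilate, and $T_Q$ is the translation and dilation taking $Q$ onto $\bar\Omega$. Constants in $\lesssim$ and $\asymp$ may depend on $d,s,p,R,V_{\max},\sigma$ and on the constants $K,L$ below. Throughout, $n$ is sufficiently large.

### 2.1 Loss Functions and Evaluation Metric

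The empirical losses of [12] are
$$
\mathcal E^{\rm MDRM}_{N,n}(u)=\tfrac12P_N'|\nabla u|^2+P_n\big(\tfrac12Vu^2-Yu\big),\qquad
\mathcal E^{\rm PINN}_n(u)=P_n(\mathcal Lu-Y)^2 .
$$
For $k\in\{1,2,\dots\}^d$, let $e_k=2^{d/2}\prod_i\sin(\pi k_ix_i)$ and $\mu_k=\pi^2|k|^2$. These are the Dirichlet eigenpairs of $-\Delta$. Expansion in this basis, together with $\int v\,\mathcal Lv\ge\|v\|^2$, gives
$$
\|v\|_{H^1}\asymp\|\nabla v\|,\qquad \|v\|_{H^2}\asymp\|\Delta v\|\asymp\|\mathcal Lv\|\qquad(v\in H_0^1).\tag{2.1}
$$
Accordingly, MDRM is evaluated in $H^1$ and PINN in $H^2$.

We use the following properties of the Dirichlet heat semigroup $e^{t\Delta}$. This lemma and the other auxiliary ones (Lemmas 2.2, 4.1 and 4.4) are proved in Appendix A.

**Lemma 2.1.** *Let $v\in H^1_0$, $t>0$ and $w=v-e^{t\Delta}v$. Then*
$$
\|w\|^2\le t\|\nabla v\|^2,\quad\|\nabla w\|\le\|\nabla v\|,\quad\|w\|_\infty\le t\|\Delta v\|_\infty,\quad\|\nabla w\|_\infty\le2\|\nabla v\|_\infty.\tag{2.2}
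$$
*If $\Delta v\in L^\infty$, then $\|v\|_{W^{1,\infty}}\lesssim\|\Delta v\|_\infty$. In that case every cube $Q\subset\bar\Omega$ of side $h$ admits a polynomial $q$ of degree at most two with*
$$
\|v-q\|_{L^\infty(Q)}+h\|\nabla(v-q)\|_{L^\infty(Q)}+h^2|\Delta q|\lesssim h^2\|\Delta v\|_\infty.\tag{2.3}
$$

### 2.2 Estimator Setting

Let $\eta(x)=\max\{x,0\}^3$. As in [12], $\Phi(L,W,S,B)$ consists of the networks with activation $\eta$, $L$ affine layers and width $W$ that have at most $S$ nonzero weights and biases, each of modulus at most $B$. We minimize the losses over
$$
\begin{aligned}
\mathcal F_1(S)&=\{u\in\Phi(L,S,S,B):\ u|_{\partial\Omega}=0,\ \|\nabla u\|_\infty\le K\},\\
\mathcal F_2(S)&=\{u\in\Phi(L,S,S,B):\ u|_{\partial\Omega}=0,\ \|\Delta u\|_\infty\le K\}.
\end{aligned}
$$
Up to constants, these are the constraints that [12] imposes for the Ritz losses and for PINN respectively. Both classes contain $0$ and are compact in $C^2(\bar\Omega)$, so measurable minimizers exist. Our results hold for any choice of them.

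We always take $2\le S\le n$ and $1\le B\le n$. The depth $L\ge L_0(d,s,p)$ and the bound $K\ge K_0(d,s,p,R)\ge1$ are fixed, sufficiently large constants.

For $M\ge2$, a class $\mathcal F\subset C^2(\bar\Omega)$ has *entropy at most $M$* if it has an $n^{-3}$-dense subset, in the $C^2$ norm, with at most $e^M$ elements.

**Lemma 2.2.** *Every subset of $\Phi(L,S,S,B)$ has entropy at most $M=C_1S\log n$, where $C_1=C_1(d,L)\ge2$.*

## 3 Lower Bound

Define
$$
\mathcal R_n=\begin{cases}n^{-1},&d=1,\\ n^{-1}\log n,&d=2,\\ n^{-\frac{2s-2}{d+2s-4}},&d\ge3,\end{cases}
\qquad
\kappa(M)=\begin{cases}1,&d=1,\\ \log M,&d=2,\\ M^{1-2/d},&d\ge3.\end{cases}
$$
In the next theorem, the $H^2$ rate and the $H^1$ rate for $d\ge3$ are those of [12]. For $d\le2$ the $H^1$ bound is larger than theirs.

**Theorem 3.1 (Lower bound).** *Let $\xi\sim N(0,\sigma^2)$ with $\sigma>0$. Every estimator $\hat u$ satisfies*
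$$
\sup_{u^*\in\mathcal U}\mathbb E\|\hat u-u^*\|_{H^1}^2\gtrsim\mathcal R_n,\qquad
\sup_{u^*\in\mathcal U}\mathbb E\|\hat u-u^*\|_{H^2}^2\gtrsim n^{-\frac{2s-4}{d+2s-4}} .
$$

*Proof.* We use Assouad's method [17]. Put $[u,v]_1=\int\nabla u\cdot\nabla v$ and $[u,v]_2=\int\Delta u\,\Delta v$. Suppose that $\psi_1,\dots,\psi_J$ are orthogonal for $[\cdot,\cdot]_r$, that $n\|\mathcal L\psi_j\|^2\le\sigma^2$, and that $u_\omega=\sum_j\omega_j\psi_j\in\mathcal U$ for all $\omega\in\{0,1\}^J$.

Changing one coordinate of $\omega$ gives Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$. So for $\hat\omega_j=[\hat u,\psi_j]_r/[\psi_j,\psi_j]_r$, the average over $\omega$ of $\mathbb E_\omega(\hat\omega_j-\omega_j)^2$ is at least $1/16$. By Bessel's inequality, the maximal squared $H^r$ risk is $\gtrsim\sum_j[\psi_j,\psi_j]_r$.

Fix a nonzero $\psi\in C_c^\infty(\Omega)$. For the cells $D$ of the grid of side $h$, where $1/h\in\mathbb N$, let
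$$
\psi_D=c\,h^s\,\psi\circ T_D.\tag{3.1}
$$
Derivatives of $u_\omega$ of order $j$ are $O(ch^{s-j})$. If $\vartheta=s-\lfloor s\rfloor>0$, this gives
$$
|u_\omega|_{W^{s,p}}^p\lesssim c^p\int_{\mathbb R^d}\min\{h^\vartheta,h^{\vartheta-1}|z|\}^p\,|z|^{-d-\vartheta p}\,dz\lesssim c^p .
$$
Thus $u_\omega\in\mathcal U$ for a small constant $c$. Moreover $\|\mathcal L\psi_D\|^2\lesssim c^2h^{d+2s-4}$ and $\sum_D[\psi_D,\psi_D]_r\asymp c^2h^{2s-2r}$. Taking $h\asymp n^{-1/(d+2s-4)}$ proves the $H^2$ bound, and the $H^1$ bound for $d\ge3$.

For $d\le2$, take $\psi_k=c\,n^{-1/2}e_k/\mu_k$ for $k\in\{1,\dots,m\}^d$, where $m=\lfloor n^{1/(2d+2s)}\rfloor$. Then $n\|\mathcal L\psi_k\|^2\lesssim c^2$ and $\|u_\omega\|_{C^{\lceil s\rceil}}\lesssim c\,n^{-1/2}m^{d+s}\le c$. The risk is therefore $\gtrsim n^{-1}\sum_k\mu_k^{-1}\asymp\mathcal R_n$. ∎

Call an estimator *linear* if $\hat u=\sum_iY_ig_i$, with functions $g_i$ that depend only on the sample locations. An example is the unconstrained MDRM minimizer over a Fourier space. Linear regression estimators are known to be suboptimal for $p<2$ [3, 16], and the same happens here.

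**Proposition 3.2.** *Let $d\ge3$, $p<2$, $s\ge2+d/p$ and $\xi\sim N(0,\sigma^2)$ with $\sigma>0$. Put $s'=s-d(1/p-1/2)<s$. The maximal squared $H^1$ risk $\varrho$ of a linear estimator over $\mathcal U$ satisfies $\varrho\gtrsim n^{-\frac{2s'-2}{d+2s'-4}}$.*

*Proof.* For small $c$, each single bump $u_D=h^{-d/p}\psi_D$ lies in $\mathcal U$. It has $\delta^2:=\|\nabla u_D\|^2\asymp h^{2s'-2}$ and $\|\mathcal Lu_D\|^2\lesssim\delta^2h^{-2}$. Write $\delta^{-2}[\hat u,u_D]_1=\sum_ia_{iD}Y_i$.

Suppose $\varrho\le\delta^2/4$. Then this sum has mean at least $1/2$ when $u^*=u_D$. Cauchy–Schwarz gives $\mathbb E\sum_ia_{iD}^2\gtrsim h^2/(n\delta^2)$. When $u^*=0$, Bessel's inequality now gives
$$
\varrho\ge\sigma^2\delta^2\sum_D\mathbb E\sum_ia_{iD}^2\gtrsim h^{2-d}/n .
$$
In all cases $\varrho\gtrsim\min\{h^{2s'-2},h^{2-d}/n\}$. Take $h\asymp n^{-1/(d+2s'-4)}$. ∎

## 4 Upper Bound

### 4.1 Proof Sketch

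**Approximation Error.** Networks with $S$ parameters have entropy $M\asymp S\log n$. To avoid a logarithmic loss, they must approximate as well as a space of dimension $M$. We fit polynomials on $O(S)$ cubes, and replace each local remainder by a multiple of one of $O(\sqrt S)$ shared subnetworks.

**Generalization Error.** We split $v=u-u^*$ into $e^{t\Delta}v$ and $w=v-e^{t\Delta}v$, with $t=M^{-2/d}$. The smooth part is controlled by Cauchy–Schwarz, without reference to the network class. The rough part satisfies $\|w\|^2\le t\|\nabla v\|^2$. Under a Laplacian bound it also satisfies $\|w\|_\infty\lesssim t$, and a union bound then costs only $tM/n$. Under a gradient bound, large values of $w$ are controlled by a Sobolev inequality for the empirical measure.

### 4.2 Bounding the Approximation Error

We use two classical facts.

- **Polynomial approximation** [5]. Let $\mathcal P$ be the space of polynomials of degree at most $\lceil s\rceil-1$. Then $\inf_{q\in\mathcal P}\|g-q\|_{W^{s,p}(\Omega)}\lesssim|g|_{W^{s,p}(\Omega)}$.
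- **Entropy of Sobolev balls** [1], [7, §3.3]. Under (C$_r$), for every integer $k\ge1$, the unit ball of $W^{s,p}(\Omega)$ is covered by $2^k$ balls of $H^r(\Omega)$ of radius $Ck^{-(s-r)/d}$.

A *circuit* is a directed acyclic graph with inputs $x_1,\dots,x_d$. Each other node computes an affine combination of earlier nodes, a product of two earlier nodes, or $\eta$ of one earlier node. Its size is the number of nodes and edges. For an integer $m\ge4$, an *$m$-circuit* has depth at most $C$, size at most $Cm$, and coefficients of modulus at most $m^C$, where $C=C(d,s,p)$.

**Lemma 4.1.** *For fixed $L\ge L_0(d,s,p)$, every $m$-circuit computes an element of $\Phi(L,S,S,1)$ whenever $S\ge C_2m$, where $C_2=C_2(d,s,p,L)$.*

The function $\varsigma(x)=\frac16[\eta(x)-3\eta(x-1)+3\eta(x-2)-\eta(x-3)]$ increases from $0$ to $1$ on $[0,3]$ and is constant on either side. For a cube $Q$ with centre $c$, put $y=(x-c)/h_Q$ and
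$$
b_Q(x)=\prod_{i=1}^d\varsigma(6+6y_i)\,\varsigma(6-6y_i).
$$
Then $b_Q\in C^2$ takes values in $[0,1]$, equals $1$ on $Q$, and is supported in $2Q$. It is computed by a circuit of bounded size. Two cubes $Q,Q'$ are called *neighbours* if $5Q\cap5Q'\ne\emptyset$.

**Lemma 4.2 (Localization).** *Assume* (C$_r$). *Let $m\ge4$, and let $u\in H_0^1$ satisfy $\|u\|_{W^{s,p}}\le1$ and $\Delta u\in L^\infty$. There is a partition $\mathcal T$ of $\Omega$ into $O(m)$ dyadic cubes of side at least $m^{-C}$, each with $O(1)$ neighbours, and a decomposition*
$$
u=A_mu+\sum_{Q\in\mathcal T}\phi_Q\cdot(U_Q\circ T_{Q^*}),\qquad A_mu=\sum_{Q\in\mathcal T}\phi_Qq_Q,
$$
*with the following properties.*

1. *$Q^*$ is a cube of side $3h_Q$ with $3Q\cap\Omega\subset Q^*\subset\bar\Omega$.*
2. *$\phi_Q\in C^2$ is supported in $2Q$, and $|D^j\phi_Q|\lesssim h_Q^{-j}$ for $j\le2$. Both $\phi_Q$ and $q_Q\in\mathcal P$ are computed by circuits of bounded size with coefficients at most $m^C$.*
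3. *$U_Q\in H_0^1(\Omega)$, and*
$$
h_Q^{d/2-r}\|U_Q\|_{W^{s,p}}\lesssim m^{-\frac12-\frac{s-r}d},\qquad\|\Delta U_Q\|_\infty\lesssim h_Q^2\|\Delta u\|_\infty.\tag{4.1}
$$

*All constants depend only on $d,s,p$.*

*Proof.* **Step 1: the partition.** Let $\beta=s-r-d(1/p-1/2)>0$. Call a dyadic cube $Q\subset\bar\Omega$ *heavy* if $h_Q>1/4$ or
$$
h_Q^\beta\,|u|_{W^{s,p}(13Q\cap\Omega)}>m^{-\frac1p-\frac\beta d}=m^{-\frac12-\frac{s-r}d}.
$$
The parent of a heavy cube is heavy, and heavy cubes have side at least $m^{-C}$. Let $\mathcal T$ consist of the cubes that are not heavy but have a heavy parent. They partition $\Omega$.

For each side $h$ we have $\sum_{h_Q=h}|u|^p_{W^{s,p}(13Q\cap\Omega)}\le13^d$. Hence there are at most $\min\{h^{-d},\,13^dm(hm^{1/d})^{p\beta}\}$ heavy cubes of side $h\le1/4$. Summing the two geometric series gives $|\mathcal T|\lesssim m$.

Suppose that $Q,Q'\in\mathcal T$ are neighbours and $h_{Q'}\le h_Q/4$. The parent $\hat Q$ of $Q'$ has side at most $h_Q/2$. Its centre is within $13h_Q/4$ of the centre of $Q$ in the maximum norm. Thus $13\hat Q\subset13Q$, which makes $Q$ heavy, a contradiction. So the sides of neighbours differ by a factor of at most two, and each cube has $O(1)$ neighbours.

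Order $\mathcal T$ and put $\phi_Q=b_Q\prod(1-b_{Q'})$, where the product runs over the earlier neighbours $Q'$ of $Q$. Including all earlier cubes would not change $\phi_Q$. Therefore $\sum_Q\phi_Q=1-\prod_Q(1-b_Q)=1$ on $\Omega$, and $\phi_Q$ has the stated properties. We obtain $Q^*$ by shifting $3Q$ into $\bar\Omega$ by at most $h_Q$ in each coordinate. Then $Q^*\subset5Q$.

**Step 2: local polynomials with zero boundary values.** Fix $Q$, and write $h=h_Q$, $T=T_{Q^*}$ and $\tilde u=u\circ T^{-1}$. The function $\tilde u$ vanishes on $\Gamma=T(Q^*\cap\partial\Omega)$, which is a possibly empty union of faces of $\bar\Omega$. Let $\Pi$ be the $L^2(\Omega)$ projection onto $\{q\in\mathcal P:q|_\Gamma=0\}$. Let $\|\cdot\|_*$ be either the $W^{s,p}$ norm or
$$
\|g\|_\diamond=\|g\|_{W^{1,\infty}}+\|\Delta g\|_\infty .
$$
The map $\Pi$ is bounded from $L^1$ to $\mathcal P$, so it is bounded for $\|\cdot\|_*$. On the finite-dimensional space $\mathcal P$, the seminorms $\|q-\Pi q\|_*$ and $\|q\|_{L^1(\Gamma)}$ have the same kernel, so they are equivalent. The trace inequality gives $\|q\|_{L^1(\Gamma)}=\|\tilde u-q\|_{L^1(\Gamma)}\lesssim\|\tilde u-q\|_*$. Writing $\tilde u-\Pi\tilde u=(I-\Pi)(\tilde u-q)+(I-\Pi)q$, we obtain
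$$
\|\tilde u-\Pi\tilde u\|_*\lesssim\inf_{q\in\mathcal P}\|\tilde u-q\|_* .
$$
The constant is uniform because there are finitely many sets $\Gamma$. Since $s>2$, the space $\mathcal P$ contains the quadratics. Polynomial approximation and (2.3) therefore give
$$
\|\tilde u-\Pi\tilde u\|_{W^{s,p}}\lesssim h^{s-d/p}|u|_{W^{s,p}(Q^*)},\qquad\|\tilde u-\Pi\tilde u\|_\diamond\lesssim h^2\|\Delta u\|_\infty.\tag{4.2}
$$
Set $q_Q=(\Pi\tilde u)\circ T$. Its coefficients are at most $m^C$, because $\|\tilde u\|_{L^1}\lesssim h^{-d}$.

**Step 3: the remainders.** By translating and dilating one smooth function, choose $\chi_Q$ equal to $1$ on $2Q$ and supported in the interior of $3Q$. Put $U_Q=(\chi_Q(u-q_Q))\circ T^{-1}$. On $\partial Q^*\cap\partial\Omega$ we have $u=q_Q=0$, and on the rest of $\partial Q^*$ we have $\chi_Q=0$. Hence $U_Q\in H_0^1(\Omega)$. The decomposition follows from $\phi_Q\chi_Q=\phi_Q$. The bounds (4.1) follow from (4.2), since $Q$ is not heavy. ∎

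For any $G_Q\in H_0^1(\Omega)$ with bounded Laplacians, the sum $G=\sum_Q\phi_Q\cdot(G_Q\circ T_{Q^*})$ vanishes on $\partial\Omega$. Lemma 2.1 gives $\|G_Q\|_\diamond\lesssim\|\Delta G_Q\|_\infty$. The product rule and bounded overlap then yield
$$
\|G\|_{H^r}^2\lesssim\sum_Qh_Q^{d-2r}\|G_Q\|_{H^r}^2,\qquad\|\Delta G\|_\infty\lesssim\max_Qh_Q^{-2}\|\Delta G_Q\|_\infty.\tag{4.3}
$$
Take $G_Q=U_Q$ and use $W^{s,p}\subset H^r$. We find that the $m$-circuit $A_mu$ vanishes on $\partial\Omega$ and satisfies
$$
\|u-A_mu\|_{H^r}\lesssim m^{-\frac{s-r}d},\qquad\|\Delta A_mu\|_\infty\lesssim\|\Delta u\|_\infty.\tag{4.4}
$$
Applying this construction a second time, to the remainders, gains a logarithm.

**Theorem 4.3 (Approximation within the constrained classes).** *Assume* (C$_r$). *For every $u\in\mathcal U$ there is $v\in\mathcal F_1(S)\cap\mathcal F_2(S)$ with $\|u-v\|_{H^r}\lesssim(S\log S)^{-(s-r)/d}$.*

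*Proof.* For bounded $S$ take $v=0$. Otherwise let $m=\lfloor S/C_2\rfloor$. The factor $R$ can be restored in the last node of the circuit, so we assume $R=1$.

Apply Lemma 4.2 and put $\rho_Q=\|U_Q\|_{W^{s,p}}$. Cubes with $\rho_Q=0$ need no correction and are omitted below. The functions $U_Q/\rho_Q$ lie in the unit ball of $W^{s,p}$. By the entropy bound, they can be divided into at most $\sqrt m$ groups of $H^r$ diameter $O(\delta)$, where $\delta=(\log m)^{-(s-r)/d}$. Let $j(Q)$ be the group of $Q$.

In group $j$, choose a member $F_j$ for which $\|\Delta F_j\|_\infty$ is *smallest*, and put $g_j=A_{\lceil\sqrt m\rceil}F_j$. By (4.4) and this choice,
$$
\|U_Q-\rho_Qg_{j(Q)}\|_{H^r}\lesssim\delta\rho_Q,\qquad
\rho_Q\|\Delta g_{j(Q)}\|_\infty\lesssim\rho_Q\|\Delta F_{j(Q)}\|_\infty\le\|\Delta U_Q\|_\infty .
$$
Define
$$
v=A_mu+\sum_Q\rho_Q\,\phi_Q\cdot(g_{j(Q)}\circ T_{Q^*}).
$$
Apply (4.3) with $G_Q=U_Q-\rho_Qg_{j(Q)}$, and then (4.1). This shows that $v$ vanishes on $\partial\Omega$ and that
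$$
\|u-v\|_{H^r}\lesssim\delta\,m^{-(s-r)/d},\qquad\|\Delta v\|_\infty\lesssim\|\Delta u\|_\infty .
$$
By Lemma 2.1, $\|\nabla v\|_\infty\lesssim\|\Delta u\|_\infty$ as well.

It remains to compute $v$ by an $m$-circuit. Colour $\mathcal T$ with $O(1)$ colours so that distinct neighbours have different colours. For each colour class $c$, put $z_c=\sum_{Q\in c}b_{2Q}T_{Q^*}$. Then $z_c=T_{Q^*}$ on $2Q$ for every $Q\in c$. Hence
$$
v=A_mu+\sum_c\sum_j\Big(\sum_{Q\in c:\ j(Q)=j}\rho_Q\phi_Q\Big)\,g_j(z_c).
$$
The function $A_mu$, the maps $z_c$ and all the inner sums have total size $O(m)$. There are $O(\sqrt m)$ factors $g_j(z_c)$, and each adds size $O(\sqrt m)$. The depth is bounded and the coefficients are at most $m^C$. Lemma 4.1 completes the proof. ∎

### 4.3 Bounding the Local Complexity

We localize by subtracting a quadratic term inside the supremum, as in the offset complexities of [10].

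**Lemma 4.4 (Maximal inequalities).** *Let $j$ range over at most $e^M$ indices. Let $\zeta=g(X)+\xi$ or $\zeta=g(X)$, where $|g|\lesssim1$, and let $\tau>0$.*

(i) *If $0\le g_j\le b$, then $\mathbb E\max_j(P_ng_j-2Pg_j)\le bM/n$ and $\mathbb E\max_j(Pg_j-2P_ng_j)\le2bM/n$.*

(ii) *For bounded functions $w_j$ and real numbers $a_j$,*
$$
\mathbb E\max_j\big[(P_n-P)(\zeta w_j)-a_j\big]\le\frac{C\tau M}n+\mathbb E\max_j\Big[\frac{P_nw_j^2}\tau-a_j\Big].
$$

(iii) *If $|w_j|\le\tau$, then $\mathbb E\max_j\big[(P_n-P)(\zeta w_j)-2\|w_j\|^2/\tau\big]\lesssim\tau M/n$.*

Put $\nu=d$ if $d\ge3$. If $d\le2$, fix any $\nu\in(2,3]$; constants may then depend on $\nu$. The next lemma shows that a Lipschitz function must spend energy to be large at the sample points.

**Lemma 4.5 (Sobolev inequality for the empirical measure).** *Fix $K'>0$. There is an event $\mathcal A$, with $\mathbb P(\mathcal A^c)\lesssim n^{-4}$, on which*
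$$
P_n\big(w^2\mathbf 1_{|w|>\tau}\big)\le C(K')\Big(\|w\|^2+\frac{\tau^{2-\nu}}n\|\nabla w\|^2\Big)
$$
*for all $K'$-Lipschitz functions $w$ on $\Omega$ and all $0<\tau\le n^{-1/(\nu-1)}$.*

*Proof.* Let $\gamma=d-2$ if $d\ge3$, and $\gamma=(\nu-2)/2$ otherwise. Let $D\subset\bar\Omega$ be a cube and let $E\subset D$ have positive measure. Subtract the mean of $w$ on $D$, and apply Hölder's inequality and the Sobolev–Poincaré inequality with exponent $2d/\gamma$. This gives
$$
\frac1{|E|}\int_Ew^2\le\frac2{|D|}\int_Dw^2+C|E|^{-\gamma/d}\int_D|\nabla w|^2.\tag{4.5}
$$
Here we dropped the scaling factor $h_D^{\gamma+2-d}\le1$.

Divide $\Omega$ into equal cells of side $\ell\asymp(\log n/n)^{1/d}$. By Chernoff's bound, with probability $1-O(n^{-4})$ every cell contains $O(\log n)$ sample points. If $d\ge3$, divide each cell further into subcells of side $\ell'\asymp n^{-2/(2d-1)}$. The probability that some subcell contains at least $k$ points is at most $\ell'^{-d}(n\ell'^d)^k$. Since $n\ell'^d\asymp n^{-1/(2d-1)}$, this is $O(n^{-4})$ for a suitable constant $k$. Let $\mathcal A$ be the event on which all these counts are so bounded.

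Suppose $|w(x)|>\tau$. Then $|w|\ge|w(x)|/2$ on the ball $B_x$ of radius $\tau/(2K')$ about $x$, intersected with $\Omega$.

Let $d\ge3$, and let $D'\subset D$ be the subcell and cell containing $x$. Since $\tau\lesssim\ell'$, we have $|B_x\cap D'|\gtrsim\tau^d$. Apply (4.5) first to $B_x\cap D'\subset D'$ and then to $D'\subset D$:
$$
w(x)^2\lesssim\tau^{2-d}\int_{D'}|\nabla w|^2+\ell'^{\,2-d}\int_D|\nabla w|^2+\ell^{-d}\int_Dw^2 .
$$
Summing over the sample points with $|w|>\tau$ gives, on $\mathcal A$,
$$
P_n\big(w^2\mathbf 1_{|w|>\tau}\big)\lesssim\frac{\tau^{2-d}+\ell'^{\,2-d}\log n}n\,\|\nabla w\|^2+\|w\|^2 .
$$
Finally, $\ell'^{\,2-d}\log n\lesssim n^{(d-2)/(d-1)}\le\tau^{2-d}$.

For $d\le2$, use $E=B_x\cap D$. If $\tau\ge\ell$, then $|E|\gtrsim|D|$, so $w(x)^2\lesssim\ell^{-d}\int_Dw^2$. If $\tau<\ell$, then (4.5) gives the same bound with the added term $\tau^{-\gamma}\int_D|\nabla w|^2$. Sum as before, and use $\tau^{-\gamma}\log n\lesssim\tau^{-2\gamma}=\tau^{2-\nu}$. ∎

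The labelled data enter the Ritz loss through
$$
Z(v)=(P_n-P)(\zeta v),\qquad\zeta=Y-V(X)u^*(X)=-\Delta u^*(X)+\xi .
$$

**Lemma 4.6 (Complexity of the source term).** *Let $u^*\in\mathcal U$. Let $\mathcal F$ have entropy at most $M$ and consist of functions vanishing on $\partial\Omega$. Put*
$$
\Psi(\lambda)=\mathbb E\sup_{v\in\mathcal F-u^*}\Big[Z(v)-\frac\lambda8\|\nabla v\|^2\Big].
$$

(a) *If $\|\Delta u\|_\infty\le K$ on $\mathcal F$, then $\Psi(1)\lesssim\kappa(M)/n$.*

(b) *If $\|\nabla u\|_\infty\le K$ on $\mathcal F$, then for $1\le\lambda\le n$,*
$$
\Psi(\lambda)\lesssim\frac{\kappa(M)}{\lambda n}+\frac Mn(\lambda n)^{-\frac1{\nu-1}} .
$$

*Proof.* In both cases $\|\nabla v\|_\infty\lesssim1$ on $\mathcal F-u^*$, by Lemma 2.1. Passing to the $n^{-3}$-dense subset changes the supremum by at most $Cn^{-3}(\lambda+P_n|\zeta|)$. The expectation of this is $O(n^{-2})$, which the claimed bounds absorb. So we assume $|\mathcal F|\le e^M$. Put $t=M^{-2/d}$ and $w=v-e^{t\Delta}v$.

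**Smooth part.** Expand $v=\sum_kv_ke_k$. Then
$$
Z(e^{t\Delta}v)=\sum_ke^{-t\mu_k}v_kZ(e_k)\le\frac\lambda{16}\|\nabla v\|^2+\frac4\lambda\sum_k\frac{e^{-2t\mu_k}}{\mu_k}Z(e_k)^2 .
$$
The last term does not depend on $v$. We have $\mathbb EZ(e_k)^2\le(R^2+\sigma^2)/n$, and comparison with an integral gives $\sum_ke^{-2t\mu_k}/\mu_k\lesssim\kappa(M)$. So this term has expectation $O(\kappa(M)/(\lambda n))$. It remains to bound
$$
\Psi'=\mathbb E\max_v\Big[Z(w)-\frac\lambda{16}\|\nabla v\|^2\Big].
$$

**Rough part in case (a).** Let $\tau=\max\{K+R,32\}\,t$. By (2.2), $|w|\le\tau$ and $2\|w\|^2/\tau\le\|\nabla v\|^2/16$. Lemma 4.4(iii) gives $\Psi'\lesssim tM/n\lesssim\kappa(M)/n$.

**Rough part in case (b).** Let $\tau_0=(\lambda n)^{-1/(\nu-1)}$, so that $\tau_0^{2-\nu}/n=\lambda\tau_0$ and $\tau_0\ge n^{-2}$. By (2.2), the functions $w$ are uniformly Lipschitz. They vanish on $\partial\Omega$, so they are also uniformly bounded. Split
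$$
w^2\le\min\{w^2,\tau_0^2\}+w^2\mathbf 1_{|w|>\tau_0}.
$$
Lemma 4.5 and (2.2) give
$$
P_nw^2\le(P_n-2P)\min\{w^2,\tau_0^2\}+C_3(t+\lambda\tau_0)\|\nabla v\|^2+C\mathbf 1_{\mathcal A^c},
$$
for a constant $C_3\ge1$. Apply Lemma 4.4(ii) with $\tau=16C_3(t/\lambda+\tau_0)$ and offsets $\lambda\|\nabla v\|^2/16$. After division by $\tau$, the middle term above cancels the offset. Lemma 4.4(i) bounds the first term. We obtain
$$
\Psi'\lesssim\frac{\tau M}n+\frac{\tau_0^2M}{\tau n}+\frac{n^{-4}}\tau\lesssim\frac{M^{1-2/d}}{\lambda n}+\frac{M\tau_0}n+n^{-2}.\qquad∎
$$

### 4.4 Final Upper Bound

We first give an oracle inequality for a general class, and then apply it to networks.

**Theorem 4.7 (Meta-theorem).** *Let $u^*\in\mathcal U$. Let $\mathcal F$ have entropy at most $M$ and consist of functions vanishing on $\partial\Omega$. Let $\hat u_{\rm MDRM}$ and $\hat u_{\rm PINN}$ minimize the respective losses over $\mathcal F$. If $\|\Delta u\|_\infty\le K$ on $\mathcal F$, then*
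$$
\mathbb E\|\hat u_{\rm MDRM}-u^*\|_{H^1}^2\lesssim\inf_{u\in\mathcal F}\|u-u^*\|_{H^1}^2+\frac{\kappa(M)}n+\frac MN,\tag{4.6}
$$
$$
\mathbb E\|\hat u_{\rm PINN}-u^*\|_{H^2}^2\lesssim\inf_{u\in\mathcal F}\|u-u^*\|_{H^2}^2+\frac Mn.\tag{4.7}
$$
*If only $\|\nabla u\|_\infty\le K$ is assumed, then (4.6) holds with the additional term $Mn^{-\nu/(\nu-1)}$.*

*Proof.* Write $v=u-u^*$ and $g_v=\nabla u^*\cdot\nabla v+\frac12|\nabla v|^2$. Green's formula gives $P(\zeta v)=\int\nabla u^*\cdot\nabla v$. Therefore
$$
\mathcal E^{\rm MDRM}_{N,n}(u)-\mathcal E^{\rm MDRM}_{N,n}(u^*)=\tfrac12\|\nabla v\|^2+\tfrac12P_n(Vv^2)-Z(v)+(P_N'-P)g_v.\tag{4.8}
$$
We have $|g_v|\lesssim|\nabla v|\lesssim1$. Apply Lemma 4.4(iii) to the second sample and the dense subset of $\mathcal F$, with multiplier $-1$ and a large constant $\tau$. This gives
$$
\mathbb E\sup_v\big[(P-P_N')g_v-\tfrac18\|\nabla v\|^2\big]\lesssim M/N+n^{-3}.
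$$
Now evaluate (4.8) at the minimizer and discard $P_n(Vv^2)\ge0$. The left side is at most its value at any fixed $u\in\mathcal F$. That value has expectation $\frac12\int\big(|\nabla(u-u^*)|^2+V(u-u^*)^2\big)$. Hence
$$
\tfrac14\mathbb E\|\nabla(\hat u_{\rm MDRM}-u^*)\|^2\le C\|u-u^*\|_{H^1}^2+\Psi(1)+C(M/N+n^{-3}).
$$
Lemma 4.6 and (2.1) prove both MDRM statements.

For PINN, put $g=\mathcal L(u-u^*)$, which is uniformly bounded. The loss difference is $P_ng^2-2P_n(\xi g)$, and its mean is $\|g\|^2$. Apply Lemma 4.4(i) and (iii) on the dense subset. They show that
$$
\sup_g\big[\tfrac12\|g\|^2-P_ng^2\big]\qquad\text{and}\qquad\sup_g\big[2P_n(\xi g)-\tfrac14\|g\|^2\big]
$$
have expectations at most $CM/n$. Thus $\frac14\mathbb E\|\mathcal L(\hat u_{\rm PINN}-u^*)\|^2\le\inf_g\|g\|^2+CM/n$. Now (2.1) gives (4.7). ∎

**Theorem 4.8 (Final upper bounds with neural networks).** *Let $s>2$ and $d\ge1$. Minimize over $\mathcal F_2(S)$ with $S=\lceil n^\theta/\log n\rceil$.*

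(a) **Modified Deep Ritz Method.** *Assume* (C$_1$). *Take $\theta=\frac d{\max\{d,2\}+2s-4}$ and $N\ge n^{1+\frac2{d+2s-4}}$. Then*
$$
\sup_{u^*\in\mathcal U}\mathbb E\|\hat u_{\rm MDRM}-u^*\|_{H^1}^2\lesssim\mathcal R_n .
$$

(b) **Physics-Informed Neural Network.** *Assume* (C$_2$). *Take $\theta=\frac d{d+2s-4}$. Then*
$$
\sup_{u^*\in\mathcal U}\mathbb E\|\hat u_{\rm PINN}-u^*\|_{H^2}^2\lesssim n^{-\frac{2s-4}{d+2s-4}} .
$$

*Proof.* In both cases $0<\theta<1$. The entropy bound of Lemma 2.2 therefore satisfies $M\asymp S\log S\asymp n^\theta$. By Theorem 4.3, the squared $H^r$ approximation error is $O(M^{-2(s-r)/d})$.

In (a) we have $N/n\gtrsim M^{2/d}$, so $M/N\lesssim\kappa(M)/n$. Then (4.6) bounds the risk by a multiple of $M^{-(2s-2)/d}+\kappa(M)/n\asymp\mathcal R_n$.

In (b), (4.7) bounds the risk by a multiple of $M^{-(2s-4)/d}+M/n\asymp n^{-\frac{2s-4}{d+2s-4}}$. ∎

**Remark.** Both rates match Theorem 3.1 up to constants. The number $N$ of unlabelled points is the one that [12] requires for its Fourier estimator. The depth does not grow with $n$, and weights bounded by $B=1$ suffice.

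## 5 The Modified Deep Ritz Method Under a Gradient Bound

We now minimize over $\mathcal F_1(S)$, which imposes only the constraints used for MDRM in [12]. For $d\ge3$ put
$$
\theta_*=\frac d{d-1}\cdot\frac d{d+2s-2},\qquad\alpha=\frac d{d-1}\cdot\frac{2s-2}{d+2s-2}.
$$
These satisfy $\alpha=(2s-2)\theta_*/d=\frac d{d-1}-\theta_*$. Moreover, $\alpha<\frac{2s-2}{d+2s-4}$ exactly when $s<d/2+1$. Since $s>2$, this last condition forces $d\ge3$.

**Theorem 5.1 (Upper bound).** *Assume* (C$_1$) *and $N\ge n^{1+\frac2{d+2s-4}}$. Let $\hat u$ minimize the MDRM loss over $\mathcal F_1(S)$.*

(a) *If $s\ge d/2+1$ and $S$ is as in Theorem 4.8(a), then $\sup_{u^*\in\mathcal U}\mathbb E\|\hat u-u^*\|_{H^1}^2\lesssim\mathcal R_n$.*

(b) *If $s<d/2+1$ and $S=\lceil n^{\theta_*}/\log n\rceil$, then $\sup_{u^*\in\mathcal U}\mathbb E\|\hat u-u^*\|_{H^1}^2\lesssim n^{-\alpha}$.*

*Proof.* Since $s>2$, we have $\theta_*<1$, so both choices of $S$ are admissible. Let $M=C_1S\log n$. Theorems 4.3 and 4.7 bound the risk by a multiple of
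$$
M^{-\frac{2s-2}d}+\frac{\kappa(M)}n+\frac MN+Mn^{-\frac\nu{\nu-1}}.\tag{5.1}
$$

In (a), only the last term is new. For $d\ge3$, the condition $s\ge d/2+1$ gives $M^{2/d}\asymp n^{2/(d+2s-4)}\le n^{1/(d-1)}$. The last term is then $O(\kappa(M)/n)$. For $d\le2$, choose $\nu\in(2,3]$ with $\nu-1\le1/\theta$. The last term is then $O(1/n)$.

In (b), the first and last terms of (5.1) are of order $n^{-\alpha}$. The condition $s<d/2+1$ gives $M^{2/d}\gtrsim n^{1/(d-1)}$ and $N\ge n^{d/(d-1)}$. So the last term dominates the two middle terms. ∎

The last term of (5.1) reflects real overfitting. No choice of $S$ or $N$ improves the exponent $\alpha$.

**Theorem 5.2 (Sharpness below the threshold).** *Let $2<s<d/2+1$ and $\mathbb E|\xi|>0$. For every $2\le S\le n$, $1\le B\le n$ and $N\ge1$, every MDRM minimizer $\hat u$ over $\mathcal F_1(S)$ satisfies*
$$
\sup_{u^*\in\mathcal U}\mathbb E\|\hat u-u^*\|_{H^1}^2\gtrsim n^{-\alpha}(\log n)^{-(d-1)} .
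$$
*The constant may also depend on $\mathbb E|\xi|$.*

*Proof.* Let $M=C_1S\log n$.

**Case 1: $S\le n^{\theta_*}$.** Use the bumps (3.1) with $J=h^{-d}\asymp n^{\theta_*}\log n$, choosing the constant so that $2^{J/8}>e^M$. By the Varshamov–Gilbert lemma [17], at least $2^{J/8}$ vectors in $\{0,1\}^J$ have mutual Hamming distance at least $J/8$. The corresponding functions $u_\omega\in\mathcal U$ have mutual $H^1$ distance $\gtrsim h^{s-1}$.

Two of them share an $H^1$-nearest point in the $n^{-3}$-dense subset of $\mathcal F_1(S)$. Since $n^{-3}=o(h^{s-1})$, one of the two is at distance $\gtrsim h^{s-1}$ from all of $\mathcal F_1(S)$. For that solution the risk is
$$
\gtrsim h^{2s-2}\asymp n^{-\alpha}(\log n)^{-(2s-2)/d}.
$$
This suffices, because $(2s-2)/d<1$.

**Case 2: $S>n^{\theta_*}$.** Take $u^*=0$, so that $Z(u)=P_n(\xi u)$. We first construct a network with negative sampled energy.

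Divide $\Omega$ into cells of side $h=1/\lceil An^{1/(d-1)}\rceil$, where $A$ is a large constant. For a cell $D$, let $\varphi_D=c_0h\,b_{\frac12D}$. Here $c_0=c_0(d)\le1$ is chosen so that $\|\nabla\varphi_D\|_\infty\le1$. This spike is supported in $D$ and equals $c_0h$ on $\frac12D$.

Let $D_i$ be the cell containing $X_i$. Let $I_i$ be the indicator that $D_i$ contains none of the other $n-1$ labelled points. With $k=\lfloor S/C_2\rfloor\le n$, put
$$
u_0=\sum_{i\le k}I_i\,\operatorname{sign}(\xi_i)\,\varphi_{D_i}.
$$
Since $k$ is at least a fixed power of $n$, this is a $k$-circuit. Its spikes lie in distinct cells. So $u_0\in\mathcal F_1(S)$ by Lemma 4.1.

Given $(X_i,\xi_i)$, the probability that $I_i=0$ is at most $nh^d\le1/2$. Using also the independence of the unlabelled sample, we get
$$
\mathbb EZ(u_0)\ge\frac{c_0\,\mathbb E|\xi|}{2^{d+1}}\cdot\frac{kh}n,\qquad
\mathbb EP_N'|\nabla u_0|^2\le kh^d\le A^{1-d}\frac{kh}n,\qquad
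P_n(Vu_0^2)\le V_{\max}\frac{kh^2}n .
$$
For large $A$, it follows that $\mathbb E\,\mathcal E^{\rm MDRM}_{N,n}(u_0)\le-c_1Sn^{-d/(d-1)}$ for a constant $c_1>0$. The quadratic terms of the loss are nonnegative, so
$$
-Z(\hat u)\le\mathcal E^{\rm MDRM}_{N,n}(\hat u)\le\mathcal E^{\rm MDRM}_{N,n}(u_0).
$$
Hence
$$
\mathbb EZ(\hat u)\ge c_1Sn^{-\frac d{d-1}}.\tag{5.2}
$$

Next we show that this much correlation with the noise forces a large $H^1$ norm. Apply Lemma 4.6(b) with $\lambda=(A'\log n)^{d-1}$, for a constant $A'\ge1$. Since $M\ge n^{\theta_*}$ and $s<d/2+1$, we have $M^{-2/d}\le n^{-1/(d-1)}$. Therefore
$$
\mathbb EZ(\hat u)-\frac\lambda8\mathbb E\|\nabla\hat u\|^2\le\Psi(\lambda)\le CMn^{-\frac d{d-1}}\lambda^{-\frac1{d-1}}=\frac{CC_1}{A'}\,Sn^{-\frac d{d-1}} .
$$
Choose $A'$ with $CC_1/A'\le c_1/2$ and compare with (5.2). This gives
$$
\mathbb E\|\nabla\hat u\|^2\ge\frac{4c_1}\lambda\,Sn^{-\frac d{d-1}}\gtrsim n^{-\alpha}(\log n)^{-(d-1)}.\qquad∎
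$$

## 6 Conclusion and Discussion

**Conclusion.** Sparse networks of fixed depth attain the minimax rates up to constants, in $H^1$ with the modified Ritz loss and in $H^2$ with the PINN loss. This settles the question about MDRM left open in [12], without a new measure of network complexity. A Laplacian bound gives optimality for every $s>2$. A gradient bound gives it exactly when $s\ge d/2+1$.

**Discussion and Future Work.** Several limitations remain.

- As in [12], the estimators are global minimizers over classes with exact boundary conditions and supremum-norm constraints. We do not analyse an algorithm for finding them.
- Our upper bounds are in expectation, the form that matches the lower bounds. We do not prove exponential deviation bounds, and the choice of $S$ uses the value of $s$.
- Below the threshold, Theorems 5.1 and 5.2 determine the exponent but differ by a factor $(\log n)^{d-1}$.
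- Optimality refers to Gaussian noise of fixed positive variance. The upper bounds also hold for exact data, but we do not claim that they are optimal there.

## Appendix A. Proofs of the Auxiliary Lemmas

### A.1 Regularity Results

*Proof of Lemma 2.1.* The first two bounds in (2.2) follow from the sine expansion and $(1-e^{-x})^2\le\min\{x,1\}$.

The function $e^{t\Delta}g$ is the Gaussian convolution of the extension of $g$ that is odd and $2$-periodic in each variable. Hence $e^{t\Delta}$ contracts $L^\infty$, and $\|D^je^{t\Delta}g\|_\infty\lesssim t^{-j/2}\|g\|_\infty$. For $v\in H_0^1$ the extension has the same gradient bound as $v$, which proves the last bound in (2.2).

If $\Delta v\in L^\infty$, the sine expansion gives
$$
w=-\int_0^te^{y\Delta}\Delta v\,dy,\qquad e^{t\Delta}v=-\int_t^\infty e^{y\Delta}\Delta v\,dy .
$$
Consequently
$$
\|w\|_\infty\le t\|\Delta v\|_\infty,\qquad\|\nabla w\|_\infty\lesssim t^{1/2}\|\Delta v\|_\infty,\qquad\|D^3e^{t\Delta}v\|_\infty\lesssim t^{-1/2}\|\Delta v\|_\infty .
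$$
The $W^{1,\infty}$ bound follows by taking $t=1$, since $\|e^{\Delta}v\|_{C^1}\lesssim\|v\|\lesssim\|\Delta v\|$.

For (2.3), take $t=h^2$, and let $q$ be the second-order Taylor polynomial of $e^{t\Delta}v$ at the centre $x_0$ of $Q$. The three displayed bounds and Taylor's theorem control $v-q$ and its gradient. Finally, $|\Delta q|=|e^{t\Delta}\Delta v(x_0)|\le\|\Delta v\|_\infty$. ∎

### A.2 Lemmas on Neural Networks

*Proof of Lemma 2.2.* There are $O(S^2)$ parameter positions, and hence at most $n^{CS}$ possible supports. The functions $\eta,\eta',\eta''$ and their Lipschitz constants on $[-a,a]$ are $O(1+a^3)$. We apply the chain rule inductively over the $L$ layers. This shows that all neurons and their first two spatial derivatives are bounded by $n^C$ on $\bar\Omega$, and are $n^C$-Lipschitz in the parameters.

For each support, a parameter grid of spacing $n^{-C'}$ therefore gives a cover by $n^{O(S)}$ sets of $C^2$ diameter at most $n^{-3}$. Choose one point of the given subset from each set that meets it. ∎

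*Proof of Lemma 4.1.* We use the identities
$$
x^3=\eta(x)-\eta(-x),\qquad 6x=(x+1)^3-2x^3+(x-1)^3,
$$
$$
6x^2=(x+1)^3-(x-1)^3-2,\qquad 4xy=(x+y)^2-(x-y)^2 .
$$
They express each node as an affine function of $O(1)$ neurons, whose inputs are affine in the predecessors of that node. Insert identity nodes so that every edge joins consecutive levels and the last node is an identity node. Each node and edge costs $O(1)$ parameters. We obtain a network of bounded depth, with width and sparsity $O(m)$ and zero output bias. Its parameters are bounded by some $\Lambda=m^{O(1)}\ge1$.

Next we reduce the parameters to $[-1,1]$. Multiply the output of the $l$-th affine layer by $c_l$, where $c_1=1/\Lambda$ and $c_{l+1}=c_l^3/\Lambda$. By the homogeneity of $\eta$, this is achieved by dividing all weights by $\Lambda$ and multiplying the biases of layer $l$ by $c_l$. All parameters now lie in $[-1,1]$. The output has been multiplied by a factor that is at least $m^{-O(1)}$.

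To restore the output, append a layer with one identity node, followed by a layer with $m$ parallel identity nodes whose values are summed. This multiplies the output by $m$, and it uses $O(m)$ parameters, all in $[-1,1]$. After boundedly many repetitions the total factor is at least $1$. Shrinking the last affine layer makes it exactly $1$. Further identity layers give any larger fixed depth, and inactive neurons give any larger width. ∎

### A.3 Maximal Inequalities

*Proof of Lemma 4.4.* If $y>0$ and $\mathbb Ee^{y\Xi_j}\le1$ for every $j$, then Jensen's inequality gives
$$
\mathbb E\max_j\Xi_j\le M/y.\tag{A.1}
$$

(i) On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\mathbb Ee^{g_j/b}\le e^{2Pg_j/b}$ and $\mathbb Ee^{-g_j/b}\le e^{-Pg_j/(2b)}$. Apply (A.1) with $y=n/b$ and $y=n/(2b)$ respectively.

(ii) Let $\epsilon_i$ be independent random signs. Symmetrize with an independent copy of the sample, and split each $a_j$ equally between the two copies. This bounds the left side by $\mathbb E\max_j[2P_n(\epsilon\zeta w_j)-a_j]$.

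Put $\sigma_1^2=1+\sigma^2+\|g\|_\infty^2$. Given the points $X_i$, the variables $\epsilon_i\zeta_i$ are independent, and
$$
\mathbb E[e^{y\epsilon_i\zeta_i}\mid X_i]\le\cosh(yg(X_i))\,e^{\sigma^2y^2/2}\le e^{\sigma_1^2y^2/2}.
$$
Apply (A.1) conditionally on the points, with $y=n/(2\sigma_1^2\tau)$. We obtain
$$
\mathbb E\max_j\big[2P_n(\epsilon\zeta w_j)-P_nw_j^2/\tau\big]\le2\sigma_1^2\tau M/n .
$$
Adding and subtracting $P_nw_j^2/\tau$ proves (ii).

(iii) Take $a_j=2\|w_j\|^2/\tau$ in (ii), and apply (i) to $w_j^2\le\tau^2$. ∎
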